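\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\gw}{\hat g^{\,\mathrm{w}}}
\newcommand{\gc}{\hat g^{\,\mathrm{c}}}

\begin{document}

\title{The exact constant in band-limited density deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe i.i.d.\ variables $Z_i=X_i+\sigma\varepsilon_i$, where the law of the
errors is known and its characteristic function has no zero. When the Fourier
transform of the density $g$ of the $X_i$'s vanishes outside a known interval
$[-d,d]$, the sinc projection estimator has mean integrated squared error
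$S_d(g)/n$. We show that this constant is optimal at no such density. The local
asymptotic minimax constant $R_d(g)$ is given by a weighted integral of a
Kolmogorov--Wiener prediction error, and it is attained by reweighting the sample.
As $\sigma d\to\infty$, the supremum of $S_d/R_d$ tends to $32$ for Laplace errors
and to $2$ for Cauchy errors, and it is equivalent to $\frac12e^{3\sigma^2d^2/4}$ for
standard Gaussian errors. At the Fej\'er--de la Vall\'ee Poussin density, the ratio is
equivalent to $1$, $2$ and $\sigma^2d^2$ respectively. If the band limit is only known
to lie in a set $D$, a single estimator can attain the constant at every density if
and only if no point of $D$ is the limit of a strictly increasing sequence in $D$.
\end{abstract}

\maketitle

\noindent{\bf Keywords.} {\small Adaptive estimation. Band-limited density. Control
variates. Density deconvolution. Local minimax risk. Prediction theory.}

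\section{Introduction}

We wish to estimate the common density $g$ of unobserved variables $X_i$ from
\begin{equation}\label{model}
Z_i=X_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
when the law of the errors $\sigma\varepsilon_i$ is known. Accuracy is measured by the
mean integrated squared error (MISE) on the real line.

Comte, Rozenholc and Taupin~(2006a, b) project on a sinc basis and choose the cut-off
frequency on a grid, by penalization. Four of the test densities in Comte et
al.~(2006a) are of Fej\'er--de la Vall\'ee Poussin type. Their Fourier transforms
vanish outside an interval $[-d,d]$, so the estimator with cut-off $d$ is unbiased and
has the parametric rate for every error law considered there. The whole difficulty of
the inverse problem is then carried by the constant in front of $1/n$, which for
Gaussian errors grows roughly like $e^{\sigma^2d^2}$. We ask whether this constant is
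forced by the problem or is due to the estimator.

Earlier results, mostly for direct observations, speak in favour of the sinc
estimator. Watson and Leadbetter~(1963) and Davis~(1977) compare it with the best
possible kernel. Chac\'on et al.~(2007) identify it as the best superkernel; see also
Glad et al.~(2026). The closest result is due to Ibragimov and Has'minskii~(1983): for
$\sigma=0$, the minimax MISE over all densities with spectrum in $[-d,d]$ is
equivalent to $d/(\pi n)$, a value which the sinc estimator attains. On the other hand,
Agarwal et al.~(2015) report smaller simulated errors for a band-limited maximum
likelihood estimator, again without noise, and leave its efficiency open; see also
Agarwal and Agarwal~(2026). In deconvolution, Butucea and Tsybakov~(2008) obtain exact
constants when the bias dominates, and S\"ohl and Trabs~(2012) prove that Fourier
estimators of linear functionals are efficient when the spectrum is unrestricted. We
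know of no determination of the optimal constant at a given band-limited density under
measurement error.

The purpose of this paper is to compute that constant. The mechanism is simple. As a
function of the frequency, the error of the empirical characteristic function is
essentially a stationary process, whose spectral density is the density of the $Z_i$'s.
Beyond $d$ this process is observed without any signal, so its values inside the band
can be predicted and subtracted. The prediction is best near the edge of the band,
which is where deconvolution usually amplifies the error most.

Our conclusions, for i.i.d.\ data and errors whose characteristic function has no
zero, are as follows. For known $d$, we find the local minimax constant at every
density with spectrum in $[-d,d]$, and an estimator which attains it. No moment or
positivity condition is needed. The sinc estimator misses this constant at every
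density. For Laplace and Gaussian errors, the largest possible gain amounts to paying
for the cut-off $d/2$ instead of $d$. In the Gaussian case this is exponential in
$\sigma^2d^2$, and even at the Fej\'er density the gain is unbounded. Lastly, we
characterize the sets of band limits over which the constant can be attained
adaptively. A fixed grid is such a set, and the half-line is not.

Several of our tools are classical. Efficiency under moment constraints goes back to
Koshevnik and Levit~(1976). Regression on many control variates is studied by Oates et
al.~(2017) and by Portier and Segers~(2019), and our estimator is of their type. The
lower bound uses the van Trees inequality, as in Gill and Levit~(1995). The band limit
is estimated by thresholding, as in Politis~(2003). The impossibility proof combines
Baire's theorem with Le Cam's~(1953) Bayesian treatment of superefficiency and with a
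contiguity argument of the kind used by Yang~(2005) and Leeb and P\"otscher~(2008).

Section~2 contains the assumptions, the estimators and the general results. Section~3
evaluates the gain for three error laws, and Section~4 discusses the scope of the
results. All proofs are in the appendix.

\section{Framework and theoretical results}

\subsection{Notations and assumptions}

We write $u^*(t)=\int e^{itx}u(x)\,dx$ and $e_t(x)=e^{itx}$. The norms of $\LL_2(\R)$
and $\LL_1(\R)$ are $\|\cdot\|$ and $\|\cdot\|_1$. An estimator is a measurable
function of $Z_1,\dots,Z_n$ with values in the real space $\LL_2(\R)$. Two assumptions
are in force throughout.
\begin{itemize}
\item[($\mathbf A_1$)] The sequences $(X_i)$ and $(\varepsilon_i)$ are i.i.d.\ and
independent of each other.
\item[($\mathbf A_2$)] The function $\chi(t)=\E e^{it\sigma\varepsilon_1}$ is known and
has no real zero.
\end{itemize}
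The case $\sigma=0$ is allowed. We denote by $f$ the density of $Z_1$ and put
\[
\phi=f^*=g^*\chi,\qquad \phi_n(t)=\frac1n\sum_{j=1}^ne^{itZ_j},\qquad
w=|\chi|^{-2},\qquad V(\ell)=\frac1\pi\int_0^\ell w(t)\,dt .
\]
The \emph{band limit} of $g$ is $d(g)=\sup\{t:g^*(t)\ne0\}$, and $\G_d$ is the set of
probability densities with $d(g)\le d$. For $g\in\G_d$ we have $\phi(t)=0$ whenever
$|t|\ge d$, and $\|g\|^2\le d/\pi$. The basic example is the Fej\'er--de la Vall\'ee
Poussin density
\[
v_d(x)=\frac{1-\cos(dx)}{\pi dx^2},\qquad v_d^*(t)=(1-|t|/d)_+,\qquad
\|v_d\|^2=\frac d{3\pi}.
\]

\subsection{The prediction error}

For a probability density $f$ and $s\ge0$, let
\begin{equation}\label{defP}
P_f(s)=\inf_\psi\int|1-\psi(x)|^2f(x)\,dx,
\end{equation}
where $\psi$ runs over the finite linear combinations of the $e_t$ with $t\ge s$. This
is the error of the best linear prediction, at lead $s$, of a stationary process with
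spectral density $f$. It is nondecreasing in $s$. Taking for $\psi$ the best multiple
of $e_s$ gives
\begin{equation}\label{onestep}
P_f(s)\le1-|f^*(s)|^2 .
\end{equation}

We recall the classical solution of \eqref{defP}; see Dym and McKean~(1976). Suppose
that $\int(1+x^2)^{-1}\ln f(x)\,dx>-\infty$. Then $f=|F|^2$ on $\R$, where
\[
F(z)=(2\pi)^{-1/2}\int_0^\infty c(u)e^{iuz}\,du
\]
is an outer function of the Hardy space $H^2$ of the upper half-plane. Moreover
\begin{equation}\label{outer}
P_f(s)=\int_0^s|c(u)|^2du,\qquad
\ln|F(x+iy)|^2=\frac1\pi\int\frac{y\,\ln f(x')}{(x-x')^2+y^2}\,dx' .
\end{equation}
This applies to every $f\in\G_d$, because $e_df$ extends to a nonzero bounded analytic
function on the upper half-plane.

For $g\in\G_d$, the two constants to be compared are
\begin{equation}\label{defR}
S_d(g)=V(d)-\|g\|^2,\qquad
R_d(g)=\frac1\pi\int_0^dw(t)P_f(d-t)\,dt-\|g\|^2 .
\end{equation}

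\subsection{The estimators}

\subsubsection{The projection estimator}
Define the real function $Y(z)\in\LL_2(\R)$ by
\[
Y(z)^*(t)=\mathbf 1_{|t|\le d}\;e^{itz}/\chi(t).
\]
The sinc estimator of Comte et al.~(2006a), with length $d$ and without truncation of
the basis, is $\hat g_d=n^{-1}\sum_jY(Z_j)$. Since $\|Y(z)\|^2=V(d)$ and $\E Y(Z_1)=g$,
we have $n\E_g\|\hat g_d-g\|^2=S_d(g)$ for $g\in\G_d$.

Changing the kernel does not help. Consider an estimator with Fourier transform
$m_n\phi_n/\chi$, where $m_n$ is nonrandom but may depend on $g$. Minimizing frequency
by frequency, as in Watson and Leadbetter~(1963), shows that $n$ times its MISE is at
least
\[
\frac1\pi\int_0^dw(t)\,\frac{n|\phi(t)|^2(1-|\phi(t)|^2)}{1+(n-1)|\phi(t)|^2}\,dt .
\]
This tends to $S_d(g)$ if $g^*\ne0$ almost everywhere on $[-d,d]$.

\subsubsection{The reweighted estimator}
Let $\lambda=n^{-1/4}$, and let $\nu$ be the probability measure with density
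$d^{-1}e^{1-t/d}$ on $[d,\infty)$. We choose real weights which nearly cancel the
empirical characteristic function outside the band, by minimizing
\[
\int\Big|\sum_{j=1}^np_je^{itZ_j}\Big|^2\nu(dt)+n\lambda\sum_{j=1}^n(p_j-1/n)^2 .
\]
The minimizer and the resulting estimator are
\begin{equation}\label{defgw}
p=\lambda(K+n\lambda I)^{-1}\mathbf 1,\qquad \gw_d=\sum_{j=1}^np_jY(Z_j),
\end{equation}
where $K_{jk}=\kappa(dZ_j-dZ_k)$ and $\kappa(x)=(\cos x-x\sin x)/(1+x^2)$. The formula
for the weights does not involve the error law.

\subsection{Risk when the band limit is known}

\begin{thm}\label{main}
Let $g\in\G_d$, let $\rho_n>0$ satisfy $\rho_n\to0$ and $n\rho_n^2\to\infty$, and put
$\mathcal U_n=\{g'\in\G_d:\|g'-g\|_1\le\rho_n\}$. Then, the infimum being over all
estimators,
\[
\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{g'\in\mathcal U_n}n\E_{g'}\|T_n-g'\|^2
=\lim_{n\to\infty}\ \sup_{g'\in\mathcal U_n}n\E_{g'}\|\gw_d-g'\|^2=R_d(g).
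\]
Moreover $n\E_g\|\gw_d-g\|^2\to R_d(g)$, and for every $n\ge1$,
\begin{equation}\label{neverworse}
\big(n\E_g\|\gw_d-g\|^2\big)^{1/2}\le S_d(g)^{1/2}+(6V(d))^{1/2}\,n^{-1/4}.
\end{equation}
\end{thm}

The next result says how far apart the two constants can be.

\begin{thm}\label{range}
Let $d>0$.
\begin{itemize}
\item[\bf 1)] $R_d(g)<S_d(g)$ for every $g\in\G_d$.
\item[\bf 2)] If $|\chi|$ is nonincreasing on $[0,d]$, then
$R_d(g)\ge V(d/2)-\|g\|^2$ for every $g\in\G_d$.
\item[\bf 3)] If in addition $\E e^{a|\sigma\varepsilon_1|}<\infty$ for some $a>0$,
then there are $g_k\in\G_d$, with $g_k^*>0$ on $(-d,d)$, such that
\[
\|g_k\|\to0,\qquad S_d(g_k)\to V(d),\qquad R_d(g_k)\to V(d/2).
\]
\end{itemize}
\end{thm}

\begin{rem}
The global minimax risk does not see this gap. For $g=v_{d'}$ with $d'<d$, we have
$P_f(s)=1$ when $s\ge d'$, so that $R_d(v_{d'})\to V(d)$ as $d'\to0$. By
Theorem~\ref{main}, the minimax MISE over $\G_d$ is therefore equivalent to $V(d)/n$,
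and both $\hat g_d$ and $\gw_d$ attain it. For $\sigma=0$ we recover the constant of
Ibragimov and Has'minskii~(1983).
\end{rem}

Part of the gain is available in closed form, from the single extra frequency $d$. For
$n\ge2$, let $\gc_d$ be the real function with spectrum in $[-d,d]$ such that
\[
(\gc_d)^*(t)=\frac n{n-1}\,\frac{\phi_n(t)-\phi_n(t-d)\,\phi_n(d)}{\chi(t)},
\qquad 0<t\le d .
\]
It uses the same values of $\phi_n$ and the same inverse Fourier transform as
$\hat g_d$.

\begin{prop}\label{cov}
For $g\in\G_d$ and $n\ge2$, the estimator $\gc_d$ is unbiased and
\[
\E_g\|\gc_d-g\|^2=\frac1{\pi(n-1)}\int_0^dw(t)\big(1-|\phi(d-t)|^2\big)dt
-\frac{\|g\|^2}n .
\]
\end{prop}

\subsection{Risk when the band limit is unknown}

Let $D\subset(0,\infty)$. We call a sequence of estimators \emph{$D$-efficient} if
\[
\limsup_{n\to\infty}\,n\E_g\|T_n-g\|^2\le R_{d(g)}(g)
\quad\text{for every density $g$ with $d(g)\in D$.}
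\]
No uniformity in $g$ is required.

\begin{thm}\label{adapt}
A $D$-efficient sequence exists if and only if no point of $D$ is the limit of a
strictly increasing sequence of points of $D$.

Moreover, let $d_k$ increase strictly to $d<\infty$, and let $(T_n)$ be
$\{d_1,d_2,\dots\}$-efficient. Then for all $g$ outside a meagre subset of
$(\G_d,\|\cdot\|_1)$,
\[
d(g)=d\qquad\text{and}\qquad\limsup_{n\to\infty}\,n\E_g\|T_n-g\|^2=\infty .
\]
\end{thm}

\begin{rem}\label{grid}
Take $D=\{\Delta,2\Delta,\dots\}$, the grid of Comte et al.~(2006a). The estimator
built in the proof satisfies
\[
\limsup_{n\to\infty}\,n\E_g\|T_n-g\|^2\le R_{\Delta\lceil d(g)/\Delta\rceil}(g)
\]
for \emph{every} band-limited $g$. By \eqref{outer} and \eqref{defR}, the right-hand
side tends to $R_{d(g)}(g)$ as $\Delta\to0$. Thus fixed grids come arbitrarily close
to the optimal constant at each density. Yet no choice $\Delta=\Delta_n\to0$, and no
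other method, reaches it at all of them.
\end{rem}

\section{Three settings for the errors}

We consider the two error laws of Comte et al.~(2006a), together with the Cauchy law.
By rescaling, the quantities below depend on $\sigma$ and $d$ only through $\sigma d$.

\begin{thm}\label{examples}
If $\sigma=0$, then $R_d(v_d)=d/(6\pi)=S_d(v_d)/4$. As $\sigma d\to\infty$, the ratios
in the following table are asymptotically equivalent to the values shown.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{|l|c||c|c|}\hline
\text{Errors}&\chi(t)&S_d(v_d)/R_d(v_d)&\sup_{g\in\G_d}S_d(g)/R_d(g)\\\hline\hline
\text{Laplace}&(1+\sigma^2t^2/2)^{-1}&1&32\\\hline
\text{Cauchy}&e^{-\sigma|t|}&2&2\\\hline
\text{Gaussian}&e^{-\sigma^2t^2/2}&\sigma^2d^2&\frac12\exp(3\sigma^2d^2/4)\\\hline
\end{array}
\]
\end{thm}

The Fej\'er column follows the smoothness of the errors: the faster $w$ grows, the more
of the variance lies close to the edge of the band. The last column depends also on
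their tails. Cauchy errors give $f$ heavy tails whatever $g$ is, and this limits the
quality of prediction. In particular, the moment condition in
Theorem~\ref{range} cannot simply be dropped.

\begin{rem}
The gain is visible at ordinary sample sizes. Take $g=v_5$, Gaussian errors with
$\sigma^2=0.1$, and $n=2500$, one of the settings of Comte et al.~(2006a). The two
integrals needed in \eqref{defR} and Proposition~\ref{cov} are
\[
\int_0^1e^{2.5x^2}dx\approx3.122,\qquad\int_0^1x^2e^{2.5(2x-1)}dx\approx1.656 .
\]
The MISE is $0.178\times10^{-2}$ for $\hat g_5$ and $0.072\times10^{-2}$ for $\gc_5$.
Both values use the true $d$. For their data-driven estimator, Comte et al.\ report
$0.16\times10^{-2}$ on the interval $[-10,10]$.
\end{rem}

\section{Concluding remarks}

A band limit carries two pieces of information. It removes the bias, and it provides
frequencies at which pure sampling error is observed. Kernel estimators use only the
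first. The value of the second is measured exactly by the prediction error $P_f$.

Our results concern densities which are exactly band-limited, and we claim nothing for
the new estimators outside this class. We also give no rate for the convergence to
$R_d(g)$. This constant is sensitive to the far tails of $f$, so the extreme gains in
Theorem~\ref{range} may need very large samples. The finite sample statements are
\eqref{neverworse} and Proposition~\ref{cov}.

\appendix
\section{Proofs}

We write $(X,Z)$ for $(X_1,Z_1)$, and $V$ for $V(d)$.

\subsection{Two descriptions of $R_d(g)$}

Fix $g\in\G_d$. Let $\mathcal T$ be the space of real $\tau\in\LL_2(f)$ such that
$\E[\tau(Z)e^{itZ}]=0$ for $t=0$ and for all $|t|\ge d$. Let $(\tau_j)$ be an
orthonormal basis of $\mathcal T$, and put $h_j=\E[\tau_j(Z)Y(Z)]\in\LL_2(\R)$. Then
\begin{equation}\label{hj}
h_j^*\,\chi=(\tau_jf)^*\quad\text{on }\R .
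\end{equation}
Let $\mathbb H=\LL_2(\nu;\R^2)$, and let $\Phi(z)\in\mathbb H$ be the function
$t\mapsto(\cos tz,\sin tz)$. We have $\|\Phi(z)\|=1$, $\E\Phi(Z)=0$ and
$K_{jk}=\langle\Phi(Z_j),\Phi(Z_k)\rangle$. Operators from $\mathbb H$ to $\LL_2(\R)$
are measured in the Hilbert--Schmidt norm, and $a\otimes b$ denotes the operator
$x\mapsto\langle b,x\rangle a$.

\begin{lem}\label{dual}
With $B$ running over the Hilbert--Schmidt operators,
\[
R_d(g)=\sum_j\|h_j\|^2=\inf_B\E\|Y(Z)-g-B\Phi(Z)\|^2 .
\]
\end{lem}

\begin{proof}
In the complex space $\LL_2(f)$ we have $\langle e_s,e_t\rangle=\phi(s-t)$. Let
$\mathcal E_+$ and $\mathcal E_-$ be the closed spans of $\{e_s:s\ge d\}$ and
$\{e_s:s\le-d\}$. The constants, $\mathcal E_+$ and $\mathcal E_-$ are mutually
orthogonal. Their sum is stable under conjugation, so $(\tau_j)$ is an orthonormal
basis of its orthogonal complement.

Let $0\le t\le d$. Then $e_t\perp\mathcal E_-$. The projection of $e_t$ on the
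constants has squared norm $|\phi(t)|^2$. Its projection on $\mathcal E_+$ has squared
norm $1-P_f(d-t)$, because multiplication by $e_{-t}$ is unitary. Hence
\[
\sum_j|(\tau_jf)^*(t)|^2=\sum_j|\langle e_t,\tau_j\rangle|^2=P_f(d-t)-|\phi(t)|^2 .
\]
Multiply by $w(t)/\pi$ and integrate over $[0,d]$. By \eqref{hj} and Plancherel's
formula, this gives the first equality.

A real centered $\tau\in\LL_2(f)$ is orthogonal to all the functions
$\langle\beta,\Phi(\cdot)\rangle$, $\beta\in\mathbb H$, if and only if $(\tau f)^*=0$
$\nu$-almost everywhere. By continuity and conjugation, this means $\tau\in\mathcal T$.
So, for an orthonormal basis $(b_k)$ of $\LL_2(\R)$,
\[
\inf_{\beta\in\mathbb H}
\E\big(\langle Y(Z)-g,b_k\rangle-\langle\beta,\Phi(Z)\rangle\big)^2
=\sum_j\langle h_j,b_k\rangle^2 .
\]
Summing over $k$ shows that the infimum over $B$ is at least $\sum_j\|h_j\|^2$. For the
converse, take $B=\sum_{k\le N}b_k\otimes\beta_k$ with nearly optimal $\beta_k$, and
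note that $\sum_{k>N}\E\langle Y(Z)-g,b_k\rangle^2\to0$ as $N\to\infty$.
\end{proof}

For $\lambda>0$, put
\[
R_{d,\lambda}(g)=\min_B\big\{\E_g\|Y(Z)-g-B\Phi(Z)\|^2+\lambda\|B\|^2\big\}.
\]
Lemma~\ref{dual} and the choice $B=0$ give $R_d\le R_{d,\lambda}\le S_d$. Fix $B$ and
let $g'\in\G_d$. Since $g'$ is the mean of $Y(Z)-B\Phi(Z)$ under $g'$, and since $Y$
and $\Phi$ are bounded,
\begin{align*}
R_{d,\lambda}(g')&\le\E_{g'}\|Y(Z)-g-B\Phi(Z)\|^2+\lambda\|B\|^2\\
&\le\E_g\|Y(Z)-g-B\Phi(Z)\|^2+C_B\|g'-g\|_1+\lambda\|B\|^2 .
\end{align*}
As $B$ is arbitrary, we obtain
\begin{equation}\label{usc}
\limsup_{g'\to g\text{ in }\G_d,\ \lambda\to0}R_{d,\lambda}(g')\le R_d(g).
\end{equation}
In particular, $R_d$ is upper semicontinuous on $(\G_d,\|\cdot\|_1)$.

\subsection{Proof of Theorem \ref{main}}

\noindent{\bf 1) Upper bound.}
Write $Y_j=Y(Z_j)$ and $\Phi_j=\Phi(Z_j)$, and denote empirical means by a bar. Let
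$\hat M=n^{-1}\sum_j\Phi_j\otimes\Phi_j$ and $\beta=(\hat M+\lambda)^{-1}\bar\Phi$, so
that $\|\beta\|\le\|\bar\Phi\|/\lambda$. The numbers
$p_j=n^{-1}(1-\langle\Phi_j,\beta\rangle)$ satisfy $\sum_jp_j\Phi_j=\lambda\beta$, and
hence $(K+n\lambda I)p=\lambda\mathbf 1$. They are therefore the weights in
\eqref{defgw}.

Let $B$ attain $R_{d,\lambda}(g)$. Its normal equation is
$\E[(Y_1-B\Phi_1)\otimes\Phi_1]=\lambda B$, so the operators
$\xi_j=(Y_j-B\Phi_j)\otimes\Phi_j-\lambda B$ are i.i.d.\ and centered. Using
$\bar\Phi=(\hat M+\lambda)\beta$, we get the identity
\begin{equation}\label{decomp}
\gw_d-g=(\bar Y-g-B\bar\Phi)-\bar\xi\beta .
\end{equation}
Put $r=\E\|Y_1-g-B\Phi_1\|^2$. Then $R_d(g)\le r$ and
$r+\lambda\|B\|^2=R_{d,\lambda}(g)\le S_d(g)$. It follows that $\|B\|^2\le V/\lambda$
and $\E\|Y_1-B\Phi_1\|^2=\|g\|^2+r\le V$. Since $\lambda\le1$, we deduce
\[
\E\|\xi_1\|^2\le V,\qquad\|\xi_1\|\le3\sqrt{V/\lambda},\qquad
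\E\|\xi_1\|^4\le9V^2/\lambda .
\]
For i.i.d.\ centered vectors $\zeta_j$ in a Hilbert space, expanding the fourth power
gives
\[
\E\Big\|\sum_{j=1}^n\zeta_j\Big\|^4\le n\E\|\zeta_1\|^4+3n(n-1)(\E\|\zeta_1\|^2)^2 .
\]
As $n\lambda\ge1$, this yields $\E\|\bar\xi\|^4\le12V^2/n^2$ and
$\E\|\bar\Phi\|^4\le3/n^2$. By the Cauchy--Schwarz inequality,
$\E\|\bar\xi\beta\|^2\le6V/(n\lambda)^2$. The first term in \eqref{decomp} has mean
square $r/n$. Hence
\[
\Big|\big(n\E_g\|\gw_d-g\|^2\big)^{1/2}-r^{1/2}\Big|\le(6V)^{1/2}n^{-1/4}
\]
for every $g\in\G_d$. This proves \eqref{neverworse}. Together with \eqref{usc}, it
proves both limits stated for $\gw_d$.

\medskip
\noindent{\bf 2) Lower bound.}
The density $g$ may have zeros or light tails, so it cannot always be perturbed in the
directions $h_j$. We first make room by a small contamination. Let
\[
\omega_d(x)=\tfrac12\big(v_d(x)+v_d(x+\pi/d)\big)\ge\frac1{\pi d\,(|x|+\pi/d)^2}.
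\]
This is a density with band limit exactly $d$. For $0<\eta<1$, let
\[
\mathcal V_\eta=\{g'\in\G_d:g'\ge(1-\eta)g\}.
\]
Every $g'\in\mathcal V_\eta$ satisfies $\|g'-g\|_1=2\int(g-g')_+\le2\eta$.

\begin{lem}\label{bayes}
Given $h_1,\dots,h_m$, there are $\gamma\in\G_d$ and $A>0$ such that the following
holds for every $\eta\in(0,1)$. The functions
\[
g_\theta=(1-\eta)g+\eta\gamma+\sum_{j\le m}\theta_jh_j,\qquad
\theta\in[-\eta/A,\eta/A]^m,
\]
belong to $\mathcal V_\eta$, and there is a probability density $\varpi$ on this cube
such that every estimator satisfies
\[
\int\E_{g_\theta}\|T_n-g_\theta\|^2\varpi(\theta)\,d\theta\ge
\frac{\sum_{j\le m}\|h_j\|^2}{n/(1-\eta)+\pi^2A^2/\eta^2}.
\]
\end{lem}

\begin{proof}
Let $\varrho$ be a Schwartz function with $\varrho^*=1$ on $[-d,d]$. Wiener's lemma
states that if $u\in\LL_1(\R)$ and $u^*$ has no zero on a compact set, then
$q^*u^*=1$ on that set for some $q\in\LL_1(\R)$; see Reiter and Stegeman~(2000). Apply
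it to the convolution of $\varrho$ with the error law. We get $q^*=1/\chi$ on
$[-d,d]$, so that $h_j=q*(\tau_jf)$ by \eqref{hj}. Thus $h_j$ is integrable and
$\int h_j=0$.

Since $h_j=h_j*\varrho$ and $|\varrho|\le C\omega_d$, we have
\[
\sum_{j\le m}|h_j|\le C\Big(\sum_{j\le m}|h_j|\Big)*\omega_d .
\]
The right-hand side has the form $A\gamma$ with $\gamma\in\G_d$. This gives
$g_\theta\in\mathcal V_\eta$.

Let $f_\theta$ be the density of $Z$ under $g_\theta$. It is affine in $\theta$, with
$\partial_jf_\theta=\tau_jf$, and $f_\theta\ge(1-\eta)f$. Its Fisher information matrix
is therefore at most $(1-\eta)^{-1}I$. Put $b=\eta/A$ and
$\varpi(\theta)=\prod_jb^{-1}\cos^2(\pi\theta_j/(2b))$, whose information matrix is
$\pi^2b^{-2}I$.

We finish with the van Trees argument, assuming as we may that the Bayes risk is
finite. Let $L=\varpi(\theta)\prod_if_\theta(z_i)$ be the joint density of the
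parameter and the data, and let $W=\sum_{j\le m}h_j\,\partial_jL/L$. Under $L$,
integration by parts in $\theta$ and the information bounds give
\[
\E\langle T_n-g_\theta,W\rangle=\sum_{j\le m}\|h_j\|^2,\qquad
\E\|W\|^2\le\Big(\frac n{1-\eta}+\frac{\pi^2}{b^2}\Big)\sum_{j\le m}\|h_j\|^2 .
\]
The Cauchy--Schwarz inequality concludes.
\end{proof}

Take $\eta=\rho_n/2$, so that $\mathcal V_\eta\subset\mathcal U_n$. Since
$n\rho_n^2\to\infty$, the lower limit of $n$ times the local minimax risk is at least
$\sum_{j\le m}\|h_j\|^2$. Let $m$ increase and apply Lemma~\ref{dual}.\hfill$\Box$

\subsection{Proof of Proposition \ref{cov}}

Fix $0<t\le d$. The variables $A_j=e^{i(t-d)Z_j}-\phi(t-d)$ and $B_j=e^{idZ_j}$ are
centered. A sample covariance is unchanged by centering, so
\[
\chi(t)\,(\gc_d)^*(t)=\frac1n\sum_jA_jB_j-\frac1{n(n-1)}\sum_{j\ne k}A_jB_k .
\]
The two terms are uncorrelated. Put $\alpha=\E|A_1|^2=1-|\phi(d-t)|^2$. The first term
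has mean $\phi(t)$ and variance $(\alpha-|\phi(t)|^2)/n$. The second has mean zero and
variance $(\alpha+|\E A_1\overline{B_1}|^2)/(n(n-1))$, where
$\E A_1\overline{B_1}=\phi(t-2d)=0$. The total variance is thus
$\alpha/(n-1)-|\phi(t)|^2/n$. Multiply by $w(t)/\pi$ and integrate.\hfill$\Box$

\subsection{Proof of Theorem \ref{range}}

\noindent{\bf 1)} By \eqref{onestep}, $P_f\le1$, with strict inequality near $0$.

\medskip
\noindent{\bf 2)} Let $0\le t\le d$. The closed spans of $\{e_s:s\ge t\}$ and
$\{e_s:s\le t-d\}$ are orthogonal in $\LL_2(f)$. The projections of the constant $1$
on them have squared norms $1-P_f(t)$ and $1-P_f(d-t)$. Bessel's inequality gives
\[
P_f(t)+P_f(d-t)\ge1 .
\]
As $w$ is nondecreasing, $w(t)P_f(d-t)+w(d-t)P_f(t)\ge w(t)$ for $t\le d/2$. Integrate
over $[0,d/2]$.

\medskip
\noindent{\bf 3)} Fix $\eta>0$, $\alpha\in(0,1/2)$ and $0<\delta\le a(1-2\alpha)$. We
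show that widening the band by $\delta$ allows us to predict $\alpha\delta$ further.
Suppose that $g\in\G_{d'}$, that $g^*>0$ on $(-d',d')$, and that $P_f(s)<\eta$. Put
\[
M_k(x)=\big(1-\alpha+\alpha e^{i\delta x/k}\big)^k,\qquad
g_{(k)}=\frac{g\,|M_k|^2}{\int g\,|M_k|^2}.
\]
The trigonometric polynomial $|M_k|^2$ has positive coefficients at the frequencies
$j\delta/k$, $|j|\le k$, and no others. So $g_{(k)}\in\G_{d'+\delta}$, and for large
$k$ its Fourier transform is positive on $(-d'-\delta,d'+\delta)$. Moreover
\[
|M_k|\le1,\qquad M_k\to e_{\alpha\delta}\ \text{pointwise},\qquad
\Big|\frac{M_k'}{M_k}\Big|\le\frac{\alpha\delta}{1-2\alpha}\le\frac a2 .
\]
In particular $\|g_{(k)}\|\to\|g\|$.

Choose $\psi$ as in \eqref{defP}, with frequencies at least $s$ and
$\E_g|1-\psi(Z)|^2<\eta$. Since $\alpha<1/2$, the function $1/M_k$ is an absolutely
convergent series in the $e_{j\delta/k}$, $j\ge0$. Hence
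$\psi_k=\psi e_{\alpha\delta}/M_k$ is a uniform limit of trigonometric polynomials with
frequencies at least $s+\alpha\delta$. Also $\psi_k\to\psi$ pointwise, and
\[
|M_k(X)|\,|1-\psi_k(Z)|\le1+\|\psi\|_\infty\,e^{a|\sigma\varepsilon_1|/2}.
\]
By dominated convergence,
\[
\E_{g_{(k)}}|1-\psi_k(Z)|^2
=\frac{\E_g\big[|M_k(X)|^2|1-\psi_k(Z)|^2\big]}{\E_g|M_k(X)|^2}
\longrightarrow\E_g|1-\psi(Z)|^2<\eta .
\]
For large $k$, the density $g_{(k)}$ thus has the properties assumed of $g$, with
$(d',s)$ replaced by $(d'+\delta,s+\alpha\delta)$.

Now fix $d_0\in(0,d)$. Start from $g=v_{d_0}$ and $s=0$, for which $P_f(0)=0$. Apply
the above step $N$ times with $\delta=(d-d_0)/N$, where $N$ is large enough for this
$\delta$ to be allowed. We obtain $g\in\G_d$ with $g^*>0$ on $(-d,d)$, $\|g\|^2<d_0$
and $P_f(\alpha(d-d_0))<\eta$. Therefore
\[
R_d(g)\le V\big(d-\alpha(d-d_0)\big)+\eta V(d).
\]
Let $\eta\to0$, $d_0\to0$ and $\alpha\to1/2$, and use part 2).\hfill$\Box$

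\subsection{Proof of Theorem \ref{adapt}}

\noindent{\bf 1) Sufficiency.}
Let $\hat t$ be the largest $t\in\{0,1/n,2/n,\dots,n\}$ with
$|\phi_n(t)|\ge n^{-1/4}$, and let $\hat d=\inf\big(D\cap(\hat t,\infty)\big)$. Let
$T_n$ be the projection of $\gw_{\hat d}$ on the centered ball of radius $n$ in
$\LL_2(\R)$. If $\hat d$ is $0$ or $\infty$, put $T_n=0$.

Let $g$ have band limit $d<\infty$. Suppose that $D\cap(t_0,d)=\emptyset$ for some
$t_0\in(0,d)$, and that $d^+=\inf(D\cap[d,\infty))$ is finite. Let $\Omega_n$ be the
event that $|\phi_n-\phi|<n^{-1/4}$ at all the points $j/n\le n$. By Hoeffding's
inequality, $\PP(\Omega_n^c)\le4n^2e^{-\sqrt n/4}$.

The function $\phi$ vanishes on $[d,\infty)$, and $|\phi|$ is bounded away from zero on
some subinterval of $(t_0,d)$. So for large $n$, on $\Omega_n$, we have $t_0<\hat t<d$
and $\hat d=d^+$. For $n\ge\|g\|$ the projection does not increase the loss. Hence, for
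large $n$,
\[
n\E_g\|T_n-g\|^2\le n\E_g\|\gw_{d^+}-g\|^2+4n^3\,\PP(\Omega_n^c),
\]
and the right-hand side tends to $R_{d^+}(g)$. This proves sufficiency and the bound
in Remark~\ref{grid}.

\medskip
\noindent{\bf 2) Necessity.}
The space $(\G_d,\|\cdot\|_1)$ is complete. By Baire's theorem, it is enough to prove
the second assertion. Each $\G_{d_k}$ is closed and nowhere dense in $\G_d$, as one
sees by mixing with $\omega_d$. So $\{g\in\G_d:d(g)<d\}$ is meagre.

On $\G_d$ we have $\|g-g'\|\le\sqrt{d/\pi}\,\|g-g'\|_1$. Hence
$g\mapsto\E_g\min(\|T_n-g\|^2,C)$ is continuous for each $C$, and the risk is lower
semicontinuous. The sets
\[
\mathcal A_N=\{g\in\G_d:n\E_g\|T_n-g\|^2\le N\text{ for all }n\ge N\},\qquad N\ge1,
\]
are thus closed. Their union contains every $g$ at which the risk is $O(1/n)$. We
assume that some $\mathcal A_N$ contains a nonempty open set $U$, and derive a
contradiction.

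\smallskip
\emph{a) Choice of a center.}
Let $g\in U$ and $\vartheta=d_k/d$. The dilate $\vartheta g(\vartheta\,\cdot)$ lies in
$\G_{d_k}$, and tends to $g$ as $k\to\infty$. So $U$ meets $\G_{d'}$ for some $d'=d_k$.
Fix a real Schwartz function $h$ with $\|h\|=1$ and with $h^*$ supported in
$\{d'<|t|<d\}$.

The real integrable functions with band limit smaller than $d'$ form a vector space
$\mathcal L$. A finite-dimensional affine family which is not contained in $\mathcal L$
meets it only for a Lebesgue-null set of parameters. Mixing a point of
$U\cap\G_{d'}$ with a suitable small multiple of $\omega_{d'}$, we therefore obtain
$g_0\in U$ such that $d(g_0)=d'$ and $|h|\le C_0g_0$ for some $C_0$.

Define $\mathcal V_\eta$ as above, with $(d',g_0)$ in place of $(d,g)$. We only use
$\eta\le1/2$ so small that $U$ contains the ball of $\G_d$ with center $g_0$ and radius
$3\eta$.

\smallskip
\emph{b) The estimator must spend risk outside the band.}
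Let $\Pi$ be the orthogonal projection on the frequencies $|t|>d'$. Put $b=\sqrt{8N}$
and $E_n=\{\sqrt n\,\|\Pi T_n\|\ge b/2\}$. For all large $n$ and all
$g\in\mathcal V_\eta$, the function $g_n=g+bh/\sqrt n$ is a density in $U$. Since
$\sqrt n\,\|\Pi g_n\|=b$, Markov's inequality gives
$\PP_{g_n}(E_n)\ge1-4N/b^2=1/2$. The Cauchy--Schwarz inequality, applied to the
likelihood ratio of the $X_i$'s, gives
\[
\frac14\le\PP_g(E_n)\Big(1+\frac{b^2}n\int\frac{h^2}g\Big)^n
\le\PP_g(E_n)\exp\big(2C_0b^2\|h\|_1\big).
\]
So there is $c_0>0$, independent of $\eta$, such that for all large $n$,
\begin{equation}\label{waste}
\inf_{g\in\mathcal V_\eta}n\E_g\|\Pi T_n\|^2\ge c_0 .
\end{equation}

\smallskip
\emph{c) It cannot recover this risk inside the band.}
Fix $m$ and take the family $(g_\theta)$ of Lemma~\ref{bayes} for $(d',g_0)$. As
$g_0\notin\mathcal L$, we have $(1-\eta)g_0+\eta\gamma\notin\mathcal L$ for almost all
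$\eta$. For such $\eta$, we have $d(g_\theta)=d'$ for almost all $\theta$. Put
\[
J_n=\int n\E_{g_\theta}\|T_n-g_\theta\|^2\varpi(\theta)\,d\theta .
\]
The normalized risks in this integral are at most $N$ when $n\ge N$. By Fatou's lemma
and the assumed efficiency, $\limsup J_n\le\sup_{\mathcal V_\eta}R_{d'}$. On the other
hand,
\[
\|T_n-g_\theta\|^2=\|(I-\Pi)T_n-g_\theta\|^2+\|\Pi T_n\|^2 .
\]
Apply Lemma~\ref{bayes} to the estimator $(I-\Pi)T_n$, and \eqref{waste} to the last
term. We get
\[
(1-\eta)\sum_{j\le m}\|h_j\|^2+c_0\le\liminf J_n\le\sup_{\mathcal V_\eta}R_{d'} .
\]
Let $\eta\to0$, using the upper semicontinuity of $R_{d'}$, and then let $m$ increase.
This gives $R_{d'}(g_0)+c_0\le R_{d'}(g_0)$, a contradiction.\hfill$\Box$

\subsection{Proof of Theorem \ref{examples}}

Let first $\sigma=0$. We have $v_d=|F|^2$ on $\R$, with
\[
F(z)=(2\pi d)^{-1/2}\,\frac{1-e^{idz}}{-iz},\qquad c=d^{-1/2}\mathbf 1_{[0,d]} .
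\]
The function $F$ is outer, being a quotient of two functions with positive real part on
the upper half-plane. So $P_f(s)=s/d$ on $[0,d]$. Hence
$R_d(v_d)=d/(2\pi)-d/(3\pi)$, while $S_d(v_d)=2d/(3\pi)$.

From now on $\sigma=1$ and $d\to\infty$. For Laplace, Cauchy and Gaussian errors,
$V(d)$ is equivalent to $d^5/(20\pi)$, $e^{2d}/(2\pi)$ and $e^{d^2}/(2\pi d)$
respectively. In all three cases $\|g\|^2\le d/\pi=o(V(d/2))$. For Laplace and Gaussian
errors, Theorem~\ref{range} gives, for large $d$,
\[
\frac{V(d)}{V(d/2)}\le\sup_{g\in\G_d}\frac{S_d(g)}{R_d(g)}
\le\frac{V(d)}{V(d/2)-d/\pi},
\]
which proves their entries in the last column.

We need two more facts. First, the Cauchy density $b/(\pi(x^2+b^2))$ has outer factor
$\sqrt{b/\pi}/(b-iz)$. So $c(u)=\sqrt{2b}\,e^{-bu}$, and its prediction error is
$1-e^{-2bs}$. Second, let $g=v_d$. For $|y|\le M$ we have
$(x-y)^2\le(1+M/b)^2(x^2+b^2)$, and therefore
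\[
f(x)=\E\,v_d(x-\varepsilon_1)\ge
\frac{1-|\chi(d)|-2\PP(|\varepsilon_1|>M)}{\pi d\,(1+M/b)^2(x^2+b^2)}.
\]
Thus, for each $\eta\in(0,1)$, there is $b>0$ such that for all large $d$,
\begin{equation}\label{floor}
f(x)\ge\frac{1-\eta}{\pi d\,(x^2+b^2)},\qquad x\in\R .
\end{equation}

\noindent{\bf a) Cauchy errors.}
The class of functions $\psi$ in \eqref{defP} is translation invariant. Conditioning
on $X$ shows that $P_f(s)\ge1-e^{-2s}$ for every $g$. For $g=v_d$, \eqref{onestep}
gives $P_f(s)\le1-(1-s/d)_+^2e^{-2s}$, which tends to the same value. Since
$\int_0^\infty2e^{-2s}(1-e^{-2s})\,ds=1/2$, both $\inf_{\G_d}R_d$ and $R_d(v_d)$ are
equivalent to $V(d)/2$. This proves both entries.

\medskip
\noindent{\bf b) Laplace errors, $g=v_d$.}
The density $f$ converges uniformly to the Laplace density $f_\varepsilon$. By
\eqref{floor}, $|\ln f(x)|\le C+\ln d+\ln(1+x^2)$. Fix $x$ and take $y=d^{-1/2}$ in
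\eqref{outer}. The region $|x'-x|>1$ contributes $O(y\ln d)=o(1)$ to the Poisson
integral, and the rest tends to $\ln f_\varepsilon(x)$. Plancherel's formula and
Fatou's lemma give
\[
\liminf_{d\to\infty}\int_0^\infty e^{-2yu}|c(u)|^2du
=\liminf_{d\to\infty}\int|F(x+iy)|^2dx\ge1 .
\]
The integral on the left is at most $1-(1-e^{-2})(1-P_f(\sqrt d))$, so
$P_f(\sqrt d)\to1$. Hence
\[
V(d)\ge R_d(v_d)+\|v_d\|^2\ge P_f(\sqrt d)\,V(d-\sqrt d)\sim V(d).
\]

\noindent{\bf c) Gaussian errors, $g=v_d$.}
We claim that for each $u>0$,
\begin{equation}\label{edge}
d^2P_f(u/d)\longrightarrow2u .
\end{equation}
By \eqref{floor} and \eqref{defP}, $P_f(s)\ge(1-\eta)(1-e^{-2bs})/(bd)$. As $\eta$ is
arbitrary, the lower limit in \eqref{edge} is at least $2u$.

For the upper limit, fix $a\in(0,1/2)$. Let $d\ge2$ be so large that $s=u/d\le1/2$, and
put
\[
\zeta=\mathbf 1_{[0,s]}-\frac sa\mathbf 1_{[s,s+a]},\qquad
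1-\psi(z)=-iz\int\zeta(t)e^{itz}dt .
\]
Then $\psi$ is a combination of $e_s$ and $e_{s+a}$. On $[-1,1]$ we have
$\phi(t)=(1-|t|/d)e^{-t^2/2}$. So, in the sense of distributions,
$-\phi''=(2/d)\delta_0+q$, where $q$ is even and Lipschitz, uniformly in $d$. Using
$\int\zeta=0$ and $\int|\zeta|=2s$, we find
\begin{align*}
P_f(s)\le\E|1-\psi(Z)|^2
&=\frac2d\int\zeta^2+\iint\big(q(t-t')-q(0)\big)\zeta(t)\zeta(t')\,dt\,dt'\\
&\le\frac2d\Big(s+\frac{s^2}a\Big)+C(s+a)s^2 .
\end{align*}
The upper limit in \eqref{edge} is thus at most $2u+Cau^2$. Letting $a\to0$ proves the
claim.

For $0\le u\le d^2$ we have $w(d-u/d)/w(d)=e^{-2u+u^2/d^2}\le e^{-u}$. Also
$d^2P_f(u/d)\le2u+u^2$ by \eqref{onestep}. Dominated convergence now gives
\[
\frac1\pi\int_0^dw(d-s)P_f(s)\,ds\sim
\frac{e^{d^2}}{\pi d^3}\int_0^\infty2ue^{-2u}du
=\frac{e^{d^2}}{2\pi d^3}\sim\frac{V(d)}{d^2}.
\]
The term $\|v_d\|^2$ is negligible, so $S_d(v_d)/R_d(v_d)\sim d^2$.\hfill$\Box$

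\end{document}
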